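# Control and Bribery in Random Stable Roommates Markets: Rigidity and Its Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most control and bribery problems for Stable Roommates are NP-complete, but this says little about typical markets. We show that typical markets have an unconditional protection, and we find where it ends. Let $n$ agents have complete, independent, uniformly random preferences. A controller knows these preferences and may add or delete any agents of a *pool* chosen independently of them. The following hold with high probability.

If the pool has $o(n/\log^2 n)$ agents, then all but $o(n)$ agents keep the same partner in every stable partition whatever the controller does, and no choice yields a stable matching. This persists if the controller may also delete pairs from a random $o(1/\log^2 n)$ fraction of all pairs. If the pool has $\omega(n/\log^2 n)$ agents and the budget is unlimited, then a randomized polynomial-time algorithm finds a choice that yields a perfect stable matching. Finally, for even $n$, the least number of adjacent swaps that creates a stable matching is $\sqrt n$ up to polylogarithmic factors. The lower bound holds even if every agent is granted that many swaps.

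## 1 Introduction

In Stable Roommates, agents rank their possible partners, and we seek a matching in which no two agents prefer each other to their present situation. Such a *stable matching* may not exist. Tan [20] identified the obstruction. Every instance has a *stable partition* into pairs, singletons and odd cycles, and a stable matching exists exactly if there is no odd cycle of length at least three. We call these cycles *odd parties*.

Building on Boehmer et al. [6], Chen and Schlotter [8] classified the complexity of manipulating such an instance. Their actions are adding agents (AddAg), deleting agents (DelAg), deleting acceptable pairs (DelAcc), swapping adjacent entries of a list (Swap), and reordering a list. Each of their six goals requires the modified instance to have a stable matching. Most combinations are NP-complete, and the authors caution that this need not obstruct control in practice. We ask what a controller or briber can achieve in a typical market when computation is free.

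**Example 1.1.** Suppose that $f$ and $h$ are addable agents in the instance

$$a: d\succ b\succ c,\qquad b: c\succ a,\qquad c: a\succ b,\qquad d: e\succ g\succ a,$$
$$e: f\succ d,\qquad f: e,\qquad g: h\succ d,\qquad h: g.$$

Initially $\{d,e\}$ is a pair and $(a,b,c)$ is an odd party. Adding $f$ displaces $d$, but $g$ intercepts $d$ on the way to $a$. Adding only $h$ does not displace $d$. Adding both yields the stable matching $\{\{e,f\},\{g,h\},\{a,d\},\{b,c\}\}$.

Control at a distance thus requires interventions that cooperate. We determine how much freedom the controller needs to arrange this.

*Control from a pool.* In AddAg, the addable agents are part of the input. The deletion actions have NP-complete analogues in which only listed agents [5] or listed pairs [7] may be deleted. We call the listed agents and pairs the *pool*. Deciding which agents of a pool to add is the same as deciding which to delete from the full market.

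**Our contributions.** Our results concern complete, independent, uniformly random preferences and pools independent of them. They hold with high probability and are summarized in Table 1.

1. *Rigidity* (Theorem 3.7). If the pool has density $o(1/\log^2 n)$, then one set of $(1-o(1))n/2$ pairs and one odd party survive all choices of the controller simultaneously. All six goals of [8] are then out of reach, whatever the budget.
2. *The threshold* (Theorem 3.8). If the pool of agents has density $\omega(1/\log^2 n)$, then a perfect stable matching can be created in randomized polynomial time.
3. *Bribery* (Theorem 4.1). For even $n$, creating a stable matching takes $\sqrt n$ swaps, up to polylogarithmic factors. In comparison, $O(\log^2 n)$ unrestricted agent deletions suffice (Lemma 2.1).

| Action | No stable matching can be created | A perfect stable matching can be created |
|---|---|---|
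| AddAg, DelAg | pool of $o(n/\log^2 n)$ agents | pool of $\omega(n/\log^2 n)$ agents |
| DelAcc | pool of pairs of density $o(1/\log^2 n)$ | not treated |
| Swap ($n$ even) | $\sqrt n/\log^{30}n$ swaps in each list | $O(\sqrt n\log^5 n)$ swaps in total |

*Table 1. Results for uniformly random instances. The control actions have unlimited budget.*

*Outline.* Section 2 introduces the model and two probabilistic tools. Section 3 treats control and Section 4 treats bribery. Proofs of results marked ($\star$) are in the appendices.

**Related work.** The closest results concern the unmodified market. Chin and Michelen [10] proved that, for even $n$, it has a stable matching with probability at most $n^{-1/17}$. Pittel [19] showed that the expected fraction of agents with several stable predecessors is $O(n^{-1/4})$. Our rigidity theorem gives unsolvability and near-uniqueness, without these rates, for an exponentially large family of instances at once. We use Pittel's integral formula and, like [10], condition on a given solution being stable. The analysis of proposal chains by deferred decisions follows Knuth, Motwani and Pittel [16]. The scale $\log^2 n$ was suggested to us by Pemantle's min-plus tree [2], although we use no result about it.

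Random marriage markets are not rigid. By Ashlagi, Kanoria and Leshno [1], the choice between adding one man and adding one woman changes the men's average rank from about $n/\log n$ to about $\log n$. Ndiaye, Norin and Vetta [18] study coalitions in that setting, and Boehmer and Boehmer [4] study the robustness of pairs experimentally.

Chen, Skowron and Sorge [9] introduced stability up to a bounded number of swaps per list. Hegarty [15, Question 1.3] asks how large this allowance must be in a random roommates instance, and announces results for a sequel that we have not seen. Theorem 4.1 shows that the answer is $n^{1/2+o(1)}$.

## 2 Preliminaries

Logarithms are natural, and $\Lambda=\log^2 n$. We write *w.h.p.* for "with probability $1-o(1)$". A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. For a vector $x$, we write $x(A)=\sum_{k\in A}x_k$.

### 2.1 Model for Stable Roommates

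Let $U$ be a set of $n$ agents. We generate the random instance $I$ from independent values $X_{kj}$, $k\ne j$, uniform on $[0,\sqrt n]$. Agent $k$ prefers agents $j$ with smaller $X_{kj}$.

For a permutation $\pi$ of the agents, the *level* of $k$ is $y_k=X_{k,\pi^{-1}(k)}$, or $\infty$ if $\pi(k)=k$. The permutation is a *stable partition* if

- consecutive agents are acceptable to each other, and $X_{k,\pi(k)}\le y_k$ whenever $\pi(k)\neq k$;
- no acceptable pair $\{k,j\}$ has both $X_{kj}<y_k$ and $X_{jk}<y_j$.

It is *reduced* if its even cycles have length two. By Tan [20], a reduced stable partition exists and can be found in polynomial time. All stable partitions have the same singletons and odd parties, and a stable matching exists if and only if there is no odd party. We let $\mathcal O$ be the set of agents in odd parties.

### 2.2 Problem definitions

A *pool of density $\rho$* consists of a set $R$ of agents and a set $F$ of pairs. Each agent and each pair is included with probability $\rho$, independently of everything else. A *controlled instance* is an instance $I-S-F'$ obtained by deleting some agents $S\subseteq R$ and some pairs $F'\subseteq F$. The sets $S$ and $F'$ may depend on $I$ arbitrarily.

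### 2.3 Planting and queries

Let $\mu$ be the measure on pairs $(I,\pi)$ obtained by drawing $I$ and giving weight one to each of its reduced stable partitions $\pi$. Write $x$ for the levels of $\pi$. Call $(I,\pi)$ *typical* if $\pi$ has no singleton and at most $\Lambda$ odd parties, and

$$|\mathcal O|\le\sqrt n\log n,\qquad \max_k x_k\le\Lambda,\qquad |x(U)-n|\le n^{3/4},\qquad \sum_k x_k^2\le3n .$$

**Lemma 2.1 ($\star$).** *The measure $\mu$ has mass $O(n^{1/4})$, and the atypical pairs have negligible mass.*

The *planted model* is $\mu$ conditioned on a typical $\pi$ and on the values of its consecutive pairs. In this model the other pairs $(X_{kj},X_{jk})$ are independent, and uniform on $[0,\sqrt n]^2\setminus([0,x_k)\times[0,x_j))$. By Lemma 2.1, an event of planted probability $o(n^{-1/4})$ w.h.p. occurs for no reduced stable partition of $I$. We may therefore discard such events.

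Let $M$ be the matching formed by $\pi$ on $U\setminus\mathcal O$. An *arc* is an ordered pair $(k,j)$, not consecutive in $\pi$ in either direction, with $X_{jk}<x_j$. Then $X_{kj}>x_k$, so a pair carries at most one arc. We call $k$ the *man* and $j$ the *woman* of the arc, and every agent plays both roles. A man's arcs are ordered by his preferences.

Each man has a *pointer* $p_k$, initially $x_k$. Given *thresholds* $0\le q_j\le x_j$, a *query* of $k$ reveals his first arc $(k,j)$ with $X_{kj}>p_k$ and $X_{jk}<q_j$, and moves $p_k$ to $X_{kj}$. If there is no such arc, the query *fails* and $p_k$ becomes $\sqrt n$.

Outside an event of negligible probability, every agent lies on fewer than $n^{2/3}$ arcs. We discard this event once and for all. Formally, every procedure stops if it reveals that many arcs at one agent.

**Lemma 2.2 ($\star$).** *Let $Q=q(U)\ge n/2$ and $w_j=(1+n^{-1/4})q_j/Q$. Conditionally on all earlier queries, the following hold.*

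*(a) A query of $k$ finds $j$ with probability at most $w_j$, and then $X_{jk}$ is uniform on $(0,q_j)$.*

*(b) The pointer advances by more than $t$ with probability at most $e^{-t/3}$. If $p_k\le\sqrt n-1$, it advances by more than $1/4$ with probability at least $1/2$.*

*(c) The unrevealed pairs are independent. Each is uniform on the square minus a subset of $\{X_{kj}<x_k\}\cup\{X_{jk}<x_j\}$.*

Typicality and the Cauchy–Schwarz inequality give

$$w_j\le \frac{3x_j}{n},\qquad \sum_j w_j^2\le\frac{13}n,\qquad w(A)\le\sqrt{13|A|/n}. \tag{1}$$

## 3 Control actions

**Freezing almost all pairs.** We first describe all controlled instances by one set of conditions. An ordered pair $(k,j)$ is *loose* if $j\in R\cup\mathcal O$ or $\{k,j\}\in F$. A vector $y\in[0,\infty]^U$ is *feasible* if every non-loose $(k,j)$ with $X_{kj}<y_k$ satisfies:

- **(F1)** $X_{jk}\ge y_j$;
- **(F2)** if $X_{jk}\le\Lambda$, then some $k'$ has $X_{jk'}<X_{jk}$ and $X_{k'j}=y_{k'}$.

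Let $\pi'$ be a stable partition of $I-S-F'$, where $S\subseteq R\cup\mathcal O$ and $F'\subseteq F$. Its levels, extended by $0$ on $S$, are feasible: (F1) is stability, and (F2) holds with $k'=\pi'(j)$. Let $\bar y_k$ be the supremum of $y_k$ over all feasible $y$.

**Proposition 3.1.** *If $\rho=o(1/\log^2 n)$, then for some $\varepsilon=o(1)$ the following hold w.h.p.*

*(R1) We have $\max_k\bar y_k\le8\Lambda^2$ and $\bar y(U)\le(1+\varepsilon)n$.*

*(R2) Some matching $M^*$ is contained in every stable partition of every instance $I-S-F'$ with $S\subseteq R\cup\mathcal O$ and $F'\subseteq F$. It covers at least $(1-\varepsilon)n$ agents, and $\sum_k X_{k,M^*(k)}\ge(1-\varepsilon)n$.*

We then call $I$, with its pool, *rigid*.

The proof follows the reasons for which an agent can lose its partner. These reasons form a *cone*. We show that every cone has size $o(n)$, and then run a fictitious chain of proposals that ignores the pool. Relative to the state of this chain, all cones shrink, and halving them all costs about $\sqrt\rho\,n$ proposals. So $\log n$ halvings affect only $o(n)$ agents if $\sqrt\rho\log n\to0$.

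*Proof.* Enlarging the pool, assume $\rho\ge\log^{-3}n$. We work in the planted model. We reveal $R$ at the outset, and reveal whether a pair lies in $F$ when the pair is revealed. By Chernoff bounds we may assume $x(R\cup\mathcal O)\le2\rho n$. A query then finds a loose arc with probability at most $7\rho$.

*States.* A *state* consists of pointers, thresholds, and a partial matching in which women *hold* men. In the *base state*, $p=q=x$ and each $j\notin\mathcal O$ holds $M(j)$. In a *move*, a man $k$ leaves his holder, if he has one, and makes a query. His former holder keeps her threshold. The woman $j$ whom he finds lowers $q_j$ to $X_{jk}$, holds $k$, and releases the man she held.

An arc $(k,j)$ is *open* if $X_{jk}<q_j$. Moves preserve two properties: every open arc has $X_{kj}>p_k$, and if $j$ holds $k$, then $X_{kj}=p_k$ and $X_{jk}=q_j$.

We always move the unheld man outside $\mathcal O$ if there is one, and otherwise a man outside $\mathcal O$ who has never moved. We make $o(n)$ moves in total, so $Q\ge n/2$ throughout. A move releases a given man with probability at most $3\Lambda/n$. Hence, outside a negligible event, no man is released more than $6\Lambda$ times and no pointer advances by more than $\Lambda$ at once. Thus $p_k\le7\Lambda^2$ and no query fails.

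A *source* is a man who is unheld or held through a loose pair. At most one man outside $\mathcal O$ is unheld, and the moves ignore the pool. We may therefore assume that each state has at most $3\rho n$ sources.

*Cones.* Fix a state, a feasible $y$, and a man $k$ with $y_k>p_k$. His *gates* are his open arcs $(k,j)$ with $X_{kj}<y_k$. His *demands* are his gates and, if some $j$ holds him, the pair $(k,j)$.

For a non-loose demand $(k,j)$, let $\nu(j)$ be $j$'s favorite among the men $k'$ with $X_{k'j}=y_{k'}$. By (F2), this man exists and $j$ prefers him to $k$. Hence $(\nu(j),j)$ is an open arc, and $y_{\nu(j)}>p_{\nu(j)}$. We call it his *final arc*. It is his first open arc after his gates. The map $\nu$ is injective and does not depend on the state.

The *cone* with *root* $k_0$, where $y_{k_0}>p_{k_0}$, is the smallest set of men that contains $k_0$ and contains $\nu(j)$ for every non-loose demand $(k,j)$ of a member. Its *volume* is the number of its men plus the number of their gates. "Every cone" will mean for every feasible $y$ and every root.

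For a sufficiently large absolute constant $C_0$, put
$$\kappa(s)=C_0\big(\sqrt\rho+\sqrt{s/n}\big).$$

**Claim 3.2.** *Fix a state and a set of* marked *women whose thresholds sum to at least $\eta Q$. With conditional probability $1-O(n^{-6})$, the following holds for all $s$. If a cone has at most $s$ men, volume $m$, $g$ gates, and $h$ men held by marked women, then*
$$(g-h)\log2\le(\kappa(s)-\eta/2)\,m+10\log n. \tag{2}$$
*In particular, with no marked women,*
$$g\le2\kappa(s)m+15\log n.\tag{3}$$

*Proof.* Call the root a *head*, and likewise every man $\nu(j)$ for which $j$ is the woman of a non-loose gate. Designate one such gate for each of the $a$ heads other than the root. Let $b=g-a$ be the number of other gates.

Say that $\nu(j)$ *displaces* $k$ if $j$ holds the cone man $k$ through a non-loose pair. Every non-head displaces a man who entered the cone before him. So the cone splits into $a+1$ *strands*. A strand is a sequence in which each man displaces the next and only the last man is a head. Its first man is a source or is displaced by a head.

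We describe a cone by listing its strands, the root's first, and by giving each man's gates and final arc. The root's final arc is given only if the root equals some $\nu(j)$. A description prescribes initial segments of the open arcs of distinct men. By Lemma 2.2(a), its probability is at most the product of the weights $w_j$ of its arcs, with a further factor $\rho$ for each gate required to lie in $F$.

We sum these bounds, inserting a factor $1/2$ whenever a non-head's final woman is marked. This happens at most $h$ times. The contributions are as follows.

- The strand lengths can be chosen in at most $m^a/a!$ ways.
- Write the cone as $m$ slots, with each man's gates followed by one slot for himself. The gates can be placed in at most $m^a\cdot m^b/b!$ ways. We divide by $a!$ for the order of the strands.
- Each first man is specified by a source or by the index of a head, giving at most $3\rho n+s$ choices.
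- A non-head's final woman determines the next man. She contributes at most $(1+n^{-1/4})(1-\eta/2)$, and there are $m-2a-b-1$ non-heads.
- A non-root head's final woman also receives his designated gate. She contributes $\sum_jw_j^2\le13/n$.
- The root's optional final arc contributes at most $3$.
- Every other gate is loose or ends at the final woman of a head. It contributes at most $\beta=7\rho+\sqrt{13s/n}$.

Using $1-\eta/2\ge1/2$, the expected sum of $2^{g-h}$ over these cones is at most

$$12n\,e^{(n^{-1/4}-\eta/2)m}\sum_{a\ge0}\frac{\big(104(3\rho+s/n)m^2\big)^a}{(a!)^2}\sum_{b\ge0}\frac{(4\beta m)^b}{b!}\ \le\ 12n\,e^{(\kappa(s)-\eta/2)m}. \tag{4}$$

Markov's inequality and a union bound over $s\le n$ and $m\le n^2$ give (2). ◁

The next claim is where we use that any two agents can form a blocking pair.

**Claim 3.3.** *There is $m_0=o(n)$ such that, with probability $1-O(n^{-4})$, every cone in the base state has volume at most $m_0$.*

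*Proof.* Fix a small constant $\gamma>0$. We show that, with probability $1-O(n^{-5})$, no cone has more than $2\gamma n$ men. Then (3) bounds all volumes by $3\gamma n$, and we let $\gamma\to0$ slowly.

Fix a constant $\delta>0$ much smaller than $\gamma^4$, with $1/\delta$ an integer. Partition $U\setminus\mathcal O$ into $1/\delta$ blocks $Z$ with $|Z|\le2\delta n$ and $x(M(Z))\le2\delta n$; a random partition has this property. Put $t=\lceil\gamma\delta n\rceil$ and $N=\lceil\gamma^2n/100\rceil$. A *script* consists of a block $Z$, a set $Z_0\subseteq Z$ of size $t$, and a set $E$ of at most $3\rho n+1$ women. The number of scripts is at most $(2e/\gamma)^te^{o(n)}$, and also at most $e^{O(\delta n)}$.

A script defines the following process. Start from $M$ and free the men of $Z_0$. Repeatedly let a free man make a query with $q=x$. If his arc is loose or ends in $E\cup M(Z)$, discard him. Otherwise the woman keeps the better of him and the man she holds, and frees the other. Stop after $N$ queries, after a failed query, or when nobody is free.

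A query causes a discard with probability at most $3\delta$. So all $t$ free men are lost with probability at most $(3e\delta N/t)^t$. Summed over the scripts, this is at most $0.5^te^{o(n)}$. We may assume that it happens for no script.

Consider a script that makes $N$ successful queries. By (1), each query frees a new man with conditional probability at least $9/10$. Each man's first query advances his pointer by more than $1/4$ with probability at least $1/2$. Except with probability $e^{-\Omega(N)}$, at least $N/5$ men outside $R\cup\mathcal O$ therefore end with $p_k>x_k+1/4$.

These men span $\Omega(N^2)$ unrevealed pairs. By Lemma 2.2(c), each such pair $\{k,k'\}$ independently satisfies
$$\{k,k'\}\notin F,\qquad X_{kk'}<p_k,\qquad X_{k'k}<p_{k'} \tag{5}$$
with probability at least $1/(17n)$. So (5) holds for some pair, except with probability $e^{-\Omega(\gamma^4n)}$. By the choice of $\delta$, we may assume that every script either has a failed query or ends with such a pair.

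Now let $\mathcal K$ be a cone of $y$ with more than $2\gamma n$ men. Obtain $\mathcal K'$ by removing the root and the men of $\mathcal O$. Some block $Z$ contains a set $Z_0\subseteq\mathcal K'$ of size $t$. Let $D$ be the set of women in non-loose demands, and let $E=\{j\in D:M(j)\notin\mathcal K'\}$. We have $|D|\le|\mathcal K|$, and every non-source of $\mathcal K'$ lies in $M(D)$. Hence $|E|\le3\rho n+1$, and $(Z,Z_0,E)$ is a script.

In its process, every free man lies in $\mathcal K'$ and has $p_k<y_k$. Indeed, the query of such a man finds a gate or his final arc. If he is not discarded, it ends at some $j\in D\setminus E$. If $j$ frees her original partner, that man lies in $\mathcal K'$ and has not yet queried. Otherwise she compares two men who reached her through gates or final arcs. She likes $\nu(j)$ at least as much as the better one. So the freed man is not $\nu(j)$, and he has not yet reached his final arc.

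Thus no query fails, and every man who queries has $p_k\le y_k$. A pair satisfying (5) now contradicts (F1). ◁

**Claim 3.4.** *With probability $1-O(n^{-3})$, after $o(n)$ moves we reach a state in which every cone has volume at most $m_*=\lfloor\log^{3/2}n\rfloor$.*

*Proof.* Put $m_i=m_0/2^i$. For each $i$ with $m_i>m_*$, we run a stage of $T_i=\lceil50\eta_in\rceil$ moves, where
$$\eta_i=10\kappa(m_i)+\frac{100\log n}{m_i}.$$
The total number of moves is $o(n)$, because
$$\sum_i\eta_i=O\big(\sqrt\rho\log n+\sqrt{m_0/n}+\log^{-1/2}n\big)=o(1).$$

Mark the women who accept a man during stage $i$. A move finds an already marked woman with probability $o(1)$. By Lemma 2.2(a), it sets a threshold below $1/20$ with probability at most $1/9$. So the number of marked women with threshold at least $1/20$ rises by one with probability at least $7/8$, and otherwise falls by at most one. Outside a negligible event it ends at $T_i/2$ or more. The marked thresholds then sum to at least $\eta_iQ$.

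Suppose that all cones have volume at most $m_i$ before the stage. Take a cone of volume $m'$ after the stage, and compare it with the earlier cone for the same $y$ and root. Every new gate is an old gate, and every new demand is an old demand. So the new cone lies inside the old one, and $m'\le m_i$.

If a marked woman holds a man of the new cone, then the arc between them was a gate of the old cone. Apply (3) to the old cone and (2) to the new one, both with $s=m_i$. This gives
$$(\eta_i/2-\kappa(m_i))\,m'\le2\kappa(m_i)m_i+25\log n.$$
By the choice of $\eta_i$, we get $m'\le m_i/2$. ◁

Fix this last state and freeze its thresholds. Outside a negligible event, the first $m_*$ open arcs of every man have $X_{kj}\le8\Lambda^2$. A root has fewer than $m_*$ gates, so $\bar y_k\le8\Lambda^2$ for all $k$.

**Claim 3.5.** *With probability $1-n^{-1/2+o(1)}$, a sequence of $o(n)$ further queries achieves $p_k\ge\bar y_k$ for all but at most $\sqrt n$ men.*

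*Proof.* Call a cone *simple* if every strand starts with a source and every non-designated gate is loose. In a simple cone, the root is never demanded and every other man is demanded exactly once. So the cone is a tree.

For a non-simple cone of volume at most $m_*$, one of at most $m_*$ factors in the derivation of (4) improves. Either $3\rho n+s$ becomes $m_*$, or $\beta$ becomes $3\Lambda m_*/n$. Since $\rho\ge\log^{-3}n$ and $\kappa(m_*)m_*=o(\log n)$, the expected number of non-simple cones is $n^{o(1)}$. By Markov's inequality, we may assume that at most $\sqrt n$ men are roots of such cones.

To cover the simple cones, we run $m_*$ rounds of proposals, regarding the present holdings as the initial proposals. A proposal is *dismissed* if it is loose or its woman has received a better one. A man is *active* if he has no current proposal or his current one is dismissed. In each round, each active man makes a query and proposes along the arc found.

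Initially the active men are the sources. A non-loose proposal does not increase their number, and a loose one increases it by at most one. Outside a negligible event, at most $8\rho n$ of the first $n$ queries are loose. So the rounds use at most $11\rho m_*n=o(n)$ queries.

Consider a man of a simple cone whose subtree has volume $v$. We claim that by round $v$ he has queried all his gates and one more open arc. By induction, all his children have proposed along their final arcs by the round given by their largest subtree volume. From then on he is active until he has passed his gates, which proves the claim. In particular, the root ends with $p_{k_0}\ge y_{k_0}$. ◁

Altogether we made $o(n)$ queries. By Lemma 2.2(b), their total advance is $o(n)$ outside a negligible event. The exceptional men of Claim 3.5 contribute at most $8\Lambda^2\sqrt n$ to $\bar y(U)$. This proves (R1).

Call $j$ *exposed* if some arc $(k,j)$ has $X_{kj}\le\bar y_k$. An exposed woman accepted a man during the moves, was found in Claim 3.5, or lies on one of the first $m_*$ open arcs of an exceptional man. So there are $o(n)$ exposed women.

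Let $M^*$ consist of the pairs of $M\setminus F$ with no exposed agent and no agent of $R$. It misses $o(n)$ agents, and their levels sum to $o(n)$ by Cauchy–Schwarz. Let $\{i,j\}\in M^*$, and let $\pi'$ be a stable partition as in (R2), with levels $y$. If $y_i>x_i$, then (F2) shows that $j$ is exposed. If $X_{i,\pi'(i)}<x_i$, then $i$ is exposed. Therefore $x_i\le X_{i,\pi'(i)}\le y_i\le x_i$, so $\pi'(i)=j$. Symmetrically, $\pi'(j)=i$. This proves (R2). ∎

**An odd party that survives.** For an instance on a subset of $U$, let $\underline x_k$ be the least level of $k$ in any of its stable partitions, capped at $\sqrt n$. Call the instance *$\varepsilon$-tight* if $\sum_k\underline x_k\ge(1-\varepsilon)n$. By (R2), deleting any odd parties from a rigid instance leaves an $\varepsilon$-tight one.

For an agent $v$ on a directed cycle, write $v^-$ and $v^+$ for its neighbors, and put $x_v=X_{vv^-}$.

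**Lemma 3.6.** *Fix disjoint directed odd cycles of length at least three, on a set $W$ of $\ell$ agents. Let $B$ be the event that they are odd parties of $I$ and that $I-W$ is $\varepsilon$-tight. For $\theta\ge0$,*
$$\mathbb E\big[\mathbf 1_B\,e^{-\theta x(W)}\big]\le\big(n(1-\varepsilon+\theta)^2\big)^{-\ell}.$$

*Proof.* Condition on an $\varepsilon$-tight $I-W$. On $B$, a stable partition of $I$ restricts to one of $I-W$. So each $v\in W$ has $X_{vv^+}<x_v$, and no $k\notin W$ has both $X_{vk}<x_v$ and $X_{kv}<\underline x_k$. These conditions are independent for different $v$. Each $v$ contributes at most
$$\int_0^\infty\frac zn\,e^{-(1-\varepsilon+\theta)z}\,dz=\frac1{n(1-\varepsilon+\theta)^2}.\qquad∎$$

**Theorem 3.7.** *Let the pool have density $\rho=o(1/\log^2n)$. Then w.h.p.:*

*(i) some $(1-o(1))n/2$ pairs belong to every stable partition of every controlled instance;*

*(ii) some odd party belongs to every controlled instance, so no controlled instance has a stable matching.*

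*Proof.* Part (i) is (R2). For (ii), fix $\ell_0$, and let $C$ be a directed cycle of odd length between $3$ and $\ell_0$. Proposition 3.1 applies to $I-C$, since rescaling the values by $1+O(1/n)$ is immaterial. Let $A_C$ be the event that:

- $I-C$ is rigid, with vector $\bar y$;
- no agent of $C$ and no consecutive pair of $C$ is in the pool;
- $X_{vv^+}<x_v\le\Lambda$ for all $v\in C$;
- no $v,v'\in C$ have both $X_{vv'}<x_v$ and $X_{v'v}<x_{v'}$;
- no $v\in C$ and $k\notin C$ have both $X_{vk}<x_v$ and $X_{kv}\le\bar y_k$.

On $A_C$, take any $S\subseteq R$ and $F'\subseteq F$. Adding $C$ to a stable partition of $I-C-S-F'$ gives a stable partition of $I-S-F'$. So $C$ is an odd party of every controlled instance.

By (R1),
$$\Pr(A_C)\ge(1-o(1))\Big(\int_0^\Lambda\frac zn\,e^{-(1+o(1))z}\,dz\Big)^{|C|}=(1-o(1))\,n^{-|C|}.$$
Suppose that $A_C$ and $A_{C'}$ both hold, with $C\ne C'$. Then $C$ and $C'$ are disjoint odd parties, and $C'$ is an odd party of the rigid instance $I-C$. Hence $I-C-C'$ is $o(1)$-tight. Lemma 3.6 gives $\Pr(A_C\cap A_{C'})\le(1+o(1))n^{-|C|-|C'|}$.

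Let $Y$ count the events $A_C$ that occur, and let $\lambda=\frac13+\frac15+\cdots$, summed over the odd lengths up to $\ell_0$. Then $\mathbb EY\ge\lambda-o(1)$ and $\mathbb E[Y(Y-1)]\le\lambda^2+o(1)$. The second moment inequality yields
$$\Pr(Y>0)\ge\frac{\lambda}{\lambda+1}-o(1). \tag{6}$$
Finally, $\lambda\to\infty$ as $\ell_0\to\infty$. ∎

**Ensuring the existence of a stable matching.** The density in Theorem 3.7(ii) cannot be improved.

**Theorem 3.8 ($\star$).** *If $\rho\log^2n\to\infty$, then w.h.p. some $S\subseteq R$ is such that $I-S$ has a perfect stable matching. A randomized polynomial-time algorithm, given $I$, $R$ and $\rho$, finds such a set w.h.p.*

**Corollary 3.9.** *Fix a set $U'$ of addable agents in a uniformly random market of $n$ agents in total, and let the budget be unlimited. If $|U'|=o(n/\log^2n)$, then w.h.p. no choice of additions yields a stable matching. If $|U'|=\omega(n/\log^2n)$, then w.h.p. some choice yields a perfect stable matching, and it can be found in randomized polynomial time. The same holds when $U'$ is a set of deletable agents.*

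*Proof.* For both actions, the attainable instances are the $I-S$ with $S\subseteq U'$. By symmetry we may take $U'$ uniformly random of its size. In the first case, couple it to lie w.h.p. inside a pool of density $\max\{2|U'|/n,\log^{-3}n\}$. In the second, couple it to contain w.h.p. a pool of agents of density $|U'|/(2n)$. ∎

## 4 Bribery actions

Swaps need no pool, because the briber may act on every list. However, a small number of swaps can only exploit near-ties, and the near-ties behave like a sparse random pool of pairs.

**Theorem 4.1.** *Let $n$ be even. W.h.p. the following hold.*

*(i) No instance obtained by at most $\sqrt n/\log^{30}n$ adjacent swaps in each list has a stable matching.*

*(ii) Some $O(\sqrt n\log^5n)$ adjacent swaps in total yield an instance with a perfect stable matching.*

*Proof.* (i) Put $L=\log^5n$ and $\tau=2\log^{-30}n$. Within the allowance, two entries can change their relative order only if their ranks differ by at most $\tau\sqrt n/2$. W.h.p. all such entries have values within $\tau$ of each other.

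Let $G$ be the graph of pairs with both values at most $L$. W.h.p. its degrees are at most $2L^2$. Given $G$, the values on its edges are independent and uniform on $[0,L]$. Obtain $X'$ from $X$ by resampling the sorted values of each agent's $G$-edges, keeping their order. Then $X'$ has the law of $X$, and has the same graph $G$ with the same orders on it. Let $I'$ be the instance given by $X'$.

*The pool.* Represent the spacings of an agent's $X$-values on $G$ as $LE_i/\sum_{i'}E_{i'}$, with independent standard exponentials $E_i$. W.h.p. all denominators are at most $3L^2$, so a spacing below $\tau$ forces $E_i<3L\tau$. Realize the latter event as two independent coins both showing heads, each with probability at most $\sqrt{3L\tau}$. Give one coin to each of the two edges bounding the spacing. Add independent coins until every pair has four, and let $F$ consist of the pairs with at least one head.

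Then $F$ is a pool of density $O(\log^{-12.5}n)$, independent of $X'$. In every bribed instance, a $G$-edge outside $F$ keeps its order relative to all other $G$-edges at both of its ends.

Add an independent pool $R$ of the same density, and apply (6) to $I'$. With probability at least $\lambda/(\lambda+1)-o(1)$, some $A_C$ holds with $|C|\le\ell_0$. By Lemma 2.1, w.h.p. only $O(\Lambda L^2)=O(\log^{12}n)$ edges of $G$ meet odd parties of length at most $\ell_0$. We may thus assume that no $G$-edge meeting $C$ lies in $F$.

*The party survives.* Let $B$ be a bribed instance and $B_G$ its restriction to $G$. Take a stable partition $\pi'$ of $B_G-C$. Put $y_k=X'_{k,\pi'^{-1}(k)}$, with $y_k=L$ for singletons.

We check that $y$ is feasible for $I'-C$. Let $(k,j)$ be non-loose with $X'_{kj}<y_k$. If $X'_{jk}>L$, there is nothing to prove. Otherwise $\{k,j\}$ is a $G$-edge outside $F$, so its comparisons in $B_G$ agree with $X'$. Stability gives (F1), and (F2) holds with $k'=\pi'(j)$.

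By (R1), $y\le\bar y=O(\Lambda^2)$, so $\pi'$ has no singleton. Since all comparisons involving edges at $C$ are unchanged, $A_C$ shows that $\pi'\cup C$ is a stable partition of $B_G$.

The levels of this partition are $O(\Lambda^2)$ in terms of $X'$. W.h.p. every agent has fewer $G$-neighbors with $X'$-value that small than with $X$-value at most $L/2$. So the levels are at most $L/2$ in terms of $X$. A pair outside $G$ has a value above $L$ at one end, and the bribery cannot move it ahead of that agent's predecessor. Hence $\pi'\cup C$ is stable in $B$, and $C$ is an odd party of $B$. Letting $\ell_0\to\infty$ proves (i).

(ii) The graph $H$ of pairs with both values at most $\Lambda$ is distributed as $G(n,\Lambda^2/n)$. W.h.p. it has a perfect matching [11], and each of its non-maximum matchings has an augmenting path of length $O(\log n)$ [3, 17].

Take a typical reduced stable partition, remove one agent from each odd party, and pair up the rest along the cycles. This gives a matching in $H$ that misses at most $\Lambda$ agents and has no blocking pair among the covered agents. Augment it to a perfect matching. This changes the partners of $O(\log^3n)$ agents. Let each of them move the new partner to the top of the list, which w.h.p. costs at most $2\Lambda\sqrt n$ swaps each. The resulting matching is stable. ∎

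**Remark.** The construction in (ii) uses $O(\sqrt n\log^2n)$ swaps per list. So the least allowance per list that admits a stable matching is also $n^{1/2+o(1)}$. We have not optimized the logarithmic factors.

## 5 Conclusion

A uniformly random roommates market resists control by any pool of $o(n/\log^2n)$ agents chosen independently of the preferences, and it can be made solvable efficiently with a pool of $\omega(n/\log^2n)$ agents. Outside this window, the NP-completeness of creating a stable matching by adding agents plays no role on typical inputs with unlimited budget.

Several questions remain. We have not determined what happens at density $c/\log^2n$, or whether the bound for pools of pairs is tight. We expect that the total number of swaps needed is of order exactly $\sqrt n$. It is also open whether rigidity persists under correlated preferences.

## A Additional material for Section 2

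### A.1 Proof of Lemma 2.1

Fix a reduced permutation $\pi$ without singletons and with $m$ agents in odd cycles. Put $u=x/\sqrt n$ and $s=u(U)$. By Pittel [19, Lemmas 2.1 and 4.1], whose proofs do not use the parity of $n$, the density of $u$ on the event that $\pi$ is stable is
$$\prod_{k\in\mathcal O}u_k\prod_{\{k,j\}\text{ not consecutive}}(1-u_ku_j)=O\Big(e^{-s^2/2}\prod_{k\in\mathcal O}u_k\Big).$$
The function inside the $O(\cdot)$ integrates over the positive orthant to $1/(n+m-1)!!$.

A fraction $O((m+1)^{-1/2})$ of the permutations of $m$ elements have only odd cycles. So the total mass for a given $m$ is
$$O\Big(\frac{(m+1)^{-1/2}\,n!}{(n-m)!!\,(n+m-1)!!}\Big)=O\big((m+1)^{-1/2}e^{-\Omega(m^2/n)}\big).$$
These terms sum to $O(n^{1/4})$, and those with $m>\sqrt n\log n$ are negligible. The mean of $2^{\#\text{cycles}}$ over permutations of $m$ elements is $m+1$. Hence partitions with more than $\Lambda$ odd parties also have negligible mass.

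After normalizing the dominating density, $s^2$ is chi-squared with $n+m$ degrees of freedom. Independently, $u/s$ is a normalized vector of independent Gamma variables $\gamma_k$ of shape $1$ or $2$. Outside a negligible event, $x_k=(1+O(n^{-1/3}))\gamma_k$ for all $k$, and the three conditions on $x$ follow from standard tail bounds.

Since lists are complete, there is at most one singleton. It can be chosen in $n$ ways, and it multiplies the density for the other agents by $\prod_k(1-u_k)\le e^{-s}$. As $s>\sqrt n/2$ outside negligible mass, these partitions are negligible too. ∎

### A.2 Proof of Lemma 2.2

For an unrevealed pair $\{k,j\}$, the earlier queries only exclude a strip inside $\{x_k<X_{kj}\le p_k,\ X_{jk}<x_j\}$ and its counterpart for $j$. This proves (c). The excluded area, including the original rectangle, is $O(\Lambda\sqrt n)$.

The region $\{X_{kj}>p_k,\ X_{jk}<q_j\}$ is disjoint from the excluded set. So each unrevealed $j$ is independently a candidate with probability
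$$a_j=\big(1+O(\Lambda/\sqrt n)\big)\,q_j(\sqrt n-p_k)/n,$$
and its two values are then uniform on that region. The probability that $j$ comes first is
$$a_j\int_0^1\prod_{i\ne j}(1-a_iz)\,dz\le \frac{a_j}{\sum_{i\ne j}a_i}.$$
The pairs at $k$ that are revealed or consecutive in $\pi$ account for $O(n^{2/3}\Lambda)$ of $Q$. This gives (a). For $t\le\sqrt n-p_k$, the expected number of candidates within distance $t$ is $(1+o(1))tQ/n$, which gives (b). ∎

## B Additional material for Section 3

### B.1 Proof of Theorem 3.8

By thinning, assume $\rho\le1/\log n$ and that $R$ contains independent pools $R_1,R_2$ of density $\rho/2$. Choose an integer $K\to\infty$ with $K/\sqrt\rho=o(\log n)$. Put $V=\lceil n^{0.01}\rceil$ and $\Gamma=n^{0.03}$.

We first simulate a long process in which many agents are deleted. We then keep only the few events needed to reach each odd party. Fix a reduced stable partition $\pi$ and work in the planted model. All queries use $q_j=x_j$ for $j\notin\mathcal O$ and $q_j=0$ otherwise, so $w_j\le2x_j/n$.

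The *offset* of a value $X_{kj}$ is $X_{kj}-x_k$. An arc of a man outside $\mathcal O$ is *short* if its offset is at most $\Gamma$. Outside a negligible event, every man's $i$-th arc into $U\setminus\mathcal O$ has offset at most $i\Lambda$, for all $i\le n^{0.025}$.

**The long run.** A *run* starts from $M$ and consists of two kinds of *events*. Deleting a woman frees her partner, and she rejects all later proposals. A proposal is made by a free man along his next arc into $U\setminus\mathcal O$; an undeleted woman keeps the better man and frees the other.

Delete all women of $R_1\setminus\mathcal O$. We may assume that their number $t$ is between $\rho n/3$ and $\rho n$. Exactly $t$ men are free from now on. Give each free man a *load* $a_k=1$. Give each deleted woman load $b_j=1$ and every other woman load $b_j=0$.

Repeat the following $Kn$ times. Choose a free man $k$ uniformly at random. If $a_k=V$, do nothing. Otherwise let him propose, say to $j$. The rejected man receives load $\min\{V,a_k+b_j+1\}$. If $k$ is accepted, set $b_j=a_k+1$. No man proposes more than $V$ times, so only short arcs are used.

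Call a set of events *closed* if, with each proposal, it contains the proposer's earlier proposals and earlier events that cause his rejection from those women and from his original partner. Unions of closed sets are closed, and a closed set performed in order is a run. By induction:

- each woman has a closed set of size at most $b_j$ that contains her deletion or the proposal she holds, if any;
- each free man with $a_k<V$ has a closed set of size at most $a_k$, his *certificate*, that contains all his proposals and leaves him free.

**Claim B.1.** *Outside a negligible event, the long run ends with $\sum_k(p_k-x_k)\ge Kn/16$.*

*Proof.* Consider
$$\Phi=1+\frac1{\sqrt\rho\,n}\sum_{k\text{ free}}a_k+\frac1n\sum_jx_jb_j .$$
Initially $\Phi\le2$. In one step, the first sum grows by at most $b_j+1$, whose mean is at most $2\Phi$. The last term grows by at most $2a_kx_j/n$, whose mean given $k$ is at most $12a_k/n$. The average load of a free man is at most $3\Phi/\sqrt\rho$. Hence $\Phi$ grows in expectation by at most $40\Phi/(\sqrt\rho\,n)$.

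Thus $\Phi$ at step $i$, divided by $(1+40/(\sqrt\rho\,n))^i$, is a supermartingale. Its increments are $O(V\Lambda/n)$. By Azuma's inequality, outside a negligible event,
$$\Phi\le3e^{40K/\sqrt\rho}=n^{o(1)}$$
throughout. So only $o(t)$ free men have load $V$ at any time. By Lemma 2.2(b), each step advances a pointer by more than $1/4$ with probability at least $1/3$. A Chernoff bound finishes the proof. ◁

An odd party $C$ is *hit* if some arc $(k,v)$ with $k\notin\mathcal O$ and $v\in C$ has $X_{kv}<p_k$ at the end of the long run. The next claim is about the true distribution of $I$, since in the planted model a short party escapes too often for Lemma 2.1 to apply.

**Claim B.2.** *Draw $I$, and choose $\pi$ uniformly among its $N(I)$ reduced stable partitions. Then w.h.p. every odd party is hit.*

*Proof.* The law of $(I,\pi)$ is $\mu/N(I)$. Condition on everything except the pairs between $\mathcal O$ and $U\setminus\mathcal O$. This determines the long run, and we may assume that Claim B.1 holds.

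For $k\notin\mathcal O$ and $v\in\mathcal O$, put $W_{kv}=X_{kv}$ if $(k,v)$ is an arc, and $W_{kv}=\infty$ otherwise. Under $\mu$ these variables are independent, and $C$ is missed with probability at most $e^{-Kx(C)/16}$.

The number $N(I)$ counts the perfect stable matchings $M'$ of $I-\mathcal O$ with $X_{k,M'(k)}<W_{kv}$ for all $k$ and $v$. It is therefore increasing in $W$. The event that some party is missed is increasing as well. By Harris's inequality [14], increasing and decreasing functions of independent variables are negatively correlated. So weighting by $1/N(I)$ does not raise the probability of this event.

It remains to bound $\mathbb E\min\{1,\sum_Ce^{-Kx(C)/16}\}$, where the sum is over the odd parties of $I$. By Proposition 3.1, applied with an auxiliary pool, w.h.p. $I-C$ is $\varepsilon$-tight for every odd party $C$. Lemma 3.6 bounds the expectation by
$$o(1)+\sum_{\ell\ge3}\frac1\ell\,(1-\varepsilon+K/16)^{-2\ell}=o(1).\qquad◁$$

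**The short run.** Return to the planted model, and suppose that every party is hit. For each party $C$, take the earliest step at which a pointer passes an arc into $C$. Let $(k_C,v_C)$ be the first such arc of that step, and let $S_C$ be the certificate of $k_C$ just before the step.

Start afresh from $M$ and perform only $\bigcup_CS_C$, which has at most $V\Lambda$ events. Then, while some man other than the $k_C$ is free, choose one at random. Delete him if he lies in $R_2$, and otherwise let him propose.

Let $J$ be the set of women who are deleted or receive a proposal in this run. Then $M(J)$ is the set of men who are ever freed. Each newly tested man lies in $R_2$ with probability $\rho/2$, and at most $V\Lambda$ men can be deleted. So $|J|\le n^{0.02}$ outside a negligible event. Each man proposes at most $|J|$ times, so the run ends and uses only short arcs.

**Claim B.3.** *Each of the following has planted probability $o(n^{-1/4})$, where for (b) we average over $M$.*

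*(a) A man freed by some $S_{C'}$ has a short arc into a party $C\ne C'$, or a man of $M(J)$ has a short arc into $\mathcal O$ other than the arcs $(k_C,v_C)$.*

*(b) $J\cap M(J)\ne\emptyset$.*

*(c) Two men $k,k'\in M(J)$ are such that $X_{kk'}$ and $X_{k'k}$ both have offsets in $(0,\Gamma]$.*

*Proof.* (a) Given the long run, $S_{C'}$ depends only on the arcs into $C'$. Each pair into another party is a short arc with probability at most $2\Gamma\Lambda/n$. Next condition also on all first hits and on the short run, which determine $J$. Each remaining pair is only conditioned to avoid part of its arc region, so the same bound applies. The total probability is $O(n^{0.02}|\mathcal O|\Gamma\Lambda/n)=n^{-0.45+o(1)}$.

(b) Condition $\mu$ on the odd parties and on $x$, but not on $M$. Typicality does not depend on $M$. Let the record $\mathcal A$ list, for each $j\notin\mathcal O$:

- the women, offsets and women's values of the short arcs of the man $M(j)$;
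- whether $j\in R_1$ and whether $M(j)\in R_2$.

If we name each man by his partner in $M$, both runs depend only on $\mathcal A$ and on independent coins. View $\mathcal A$ as a digraph with an edge $j\to j'$ for each short arc $(M(j),j')$. Outside a negligible event, its degrees are at most $n^{0.04}$.

Call $M$ *compatible* with $\mathcal A$ if the recorded arcs lie on distinct pairs of agents, none of them in $M$. Given $\mathcal A$, this fails only if there is an edge $j\to M(j)$, or two edges $j\to j'$ and $M(j')\to M(j)$. The conditional probability of a compatible $M$ is proportional to $\prod(1-\alpha_{kj}/n)$. The product is over the pairs that are neither consecutive in $\pi$ nor short arcs, and the excluded area $\alpha_{kj}=O(\Gamma\Lambda)$ does not depend on $M$.

Suppose that $\{j,j'\}\in M$. For another pair $\{i,i'\}\in M$, replace these two pairs by $\{j,i\}$ and $\{j',i'\}$. The result is compatible whenever $i$ and $i'$ are at distance more than three from $j$ and $j'$ in the undirected graph $M\cup\mathcal A$. This allows $n-o(n)$ choices of $i$. The switch changes $O(n^{0.04})$ factors, so it changes the probability by a factor $1+o(1)$. The new matching determines the old one. Therefore $\Pr(\{j,j'\}\in M\mid\mathcal A)\le2/n$, and (b) has probability $O(n^{0.04-1})$.

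(c) Given $M$, $\mathcal A$ and the coins, each pair has this property with probability at most $2\Gamma^2/n$. The total is $O(n^{0.1-1})$. ◁

**Stability.** Suppose that none of (a)–(c) occurs. Let $S\subseteq R$ be the set of agents deleted in the short run. By (a), the men $k_C$ are distinct. Each is free and has been rejected along all his arcs preceding $v_C$.

Match $k_C$ with $v_C$, and pair the rest of $C$ along the cycle. Match each undeleted woman of $J$ with the man she holds, and keep the pairs of $M$ disjoint from $J$. Since (b) fails, this is a perfect matching of $U\setminus S$. Every agent $k\notin M(J)$ has a partner of value at most $x_k$.

Suppose that $\{k,j\}$ blocks this matching. As $\pi$ is stable, we may assume $k\in M(J)$. If $X_{jk}<x_j$, then $(k,j)$ is a short arc preceding $k$'s partner. Since (a) fails, $j\notin\mathcal O$. So $k$ proposed to $j$, and she holds a better man, a contradiction.

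Hence $X_{jk}\ge x_j$, which forces $j\in M(J)$. By symmetry, $X_{kj}\ge x_k$. Since (b) fails, $j\ne M(k)$, so both offsets lie in $(0,\Gamma]$. This is event (c), a contradiction. The matching is therefore stable. By Lemma 2.1 and Claim B.2, the construction succeeds w.h.p. for a uniformly chosen $\pi$.

**Running time.** The construction uses only ordinal information and polynomially many steps. The reduced stable partitions of $I$ correspond to the stable matchings of $I-\mathcal O$ in which each agent's list is cut at its first arc into $\mathcal O$. These can be enumerated in polynomial time per matching [12, 13]. By Lemma 2.1, w.h.p. there are at most $n$ of them. The algorithm enumerates up to $n$ partitions, runs the construction on each, and verifies the result. ∎
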